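# Final Error of the Iteratively Pre-Conditioned Gradient-Descent Method under Process Noise: A Sharp Exponential Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Iteratively Pre-conditioned Gradient-descent (IPG) method for distributed linear regression when bounded process noise corrupts both the estimate and the pre-conditioner. The existing error bound requires the pre-conditioner noise, in units of the step-size, to have size $\varepsilon<1/\kappa$, where $\kappa$ is the condition number. We ask how large the final error can be beyond that range while the method remains stable.

For noise bounded in Frobenius norm, any $\varepsilon<1$, and dimension $d\ge1100\,\varepsilon^{-4}$, the worst-case noise amplification is

$$\exp\big(\Theta(\kappa\varepsilon^2e^{-4/\varepsilon^2})\big),$$

up to a prefactor polynomial in $\kappa$. Gradient-descent amplifies noise by at most $\kappa$. For noise bounded in spectral norm, we find the order of a correction to the inner exponent, jointly in $d$ and $\kappa$. The proof uses a maximal inequality for matrix averages that is sharp in both the dimension and the number of time scales.

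## 1 INTRODUCTION

In distributed linear regression, each of $m$ agents holds private data $(A^i,b^i)$ and communicates with one server. The server seeks

$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^m\tfrac12\|A^ix-b^i\|^2 .$$

Gradient-descent (GD) solves this problem slowly when the Hessian is ill-conditioned. The IPG method of Chakrabarti, Gupta and Chopra [1, 2] learns the inverse Hessian by a second iteration and uses it to pre-condition the gradient.

Those authors analyze IPG under *process noise*, which models errors in the computed iterates. They measure robustness by the final estimation error, and their experiments favor IPG over GD [1]. Their theorem, like the bounded-noise analysis in [2, Appendix B], restricts the noise level in terms of the condition number. We know of no published estimate of the final error outside that range, and of no lower bound.

We show that stability and accuracy then separate widely. Errors from different past times can be stored in different eigenspaces of the Hessian and later act together. The result is a long but finite burst in which every step enlarges the error. The longest possible burst determines the final error.

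### 1.1 Summary of Contributions

- **Frobenius-bounded noise.** Theorem 1 gives matching upper and lower bounds on the final error, with the exact constant $4$ in $e^{-4/\varepsilon^2}$.
- **Spectrally bounded noise.** Theorem 2 shows that $-4/\varepsilon^2$ becomes $-4/\varepsilon^2+\Theta(\Phi^2)$ for an explicit function $\Phi(d,\kappa)$. The error is infinite once $\varepsilon\Phi$ exceeds a universal constant.
- **Example.** Section 4 exhibits exponential amplification in dimension two.

## 2 FINAL ERROR OF THE IPG METHOD

### 2.1 Notation, Assumptions and Prior Results

Let $A,b$ be the stacked data, and let $H=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants.

After summing the agents' messages, the noisy IPG method of [1] is

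$$
\begin{aligned}
K(t)&=K(t-1)-\alpha\,(HK(t-1)-I)+W(t),\\
x(t)&=x(t-1)-\delta K(t)\,(Hx(t-1)-A^Tb)+w(t).
\end{aligned}
$$

Here $K$ and $x$ are the corrupted iterates, called $K^o$ and $x^o$ in [1].

**Assumption 1.** $\lambda_d>0$, $\lambda_1/\lambda_d\le\kappa$, $\alpha=1/\lambda_1$, and $0<\delta\le1$.

**Assumption 2.** For all $t$, $\|w(t)\|\le\omega$, and $N(t)=W(t)/\alpha$ has norm at most $\varepsilon$.

We define the *worst-case final error*, relative to $\omega>0$, by

$$\mathcal E=\sup\ \limsup_{t\to\infty}\frac{\|x(t)-x^*\|}{\omega}.$$

The supremum is over problems of dimension $d$, initializations, and noise sequences satisfying the assumptions. We write $\mathcal E_F$ or $\mathcal E_2$ according to whether Assumption 2 uses the Frobenius or the spectral norm. Our lower bounds hold for every initialization.

For GD with step-size $\alpha$, the corresponding quantity is at most $\sum_{s\ge0}(1-1/\kappa)^s=\kappa$. In our notation, Theorem 2 of [1] requires $\varepsilon<1/\kappa$ and gives the bound $1/(\delta(1-\varepsilon\kappa))$.

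That theorem bounds the noise only in expectation. We use sure bounds, as in [2], because first moments do not suffice. For instance, take $H=\operatorname{diag}(1,\frac12)$, $\delta=1$, $K(0)=H^{-1}$, and the single error $W(1)=\xi e_2e_2^T$. Two steps multiply the second coordinate of $x-x^*$ by $\xi^2/8$, which may have infinite mean.

Our proofs draw on the following earlier ideas.

- Errors in a stationary iteration affect its residual much less than its iterate [3, Chapter 17]. Even so, the residual has no bound uniform in $\kappa$, by Baillon's theorem and its discrete version [4, 5]. Lemmas 2 and 3 quantify this sharply. Lemma 2 uses a square-function argument; compare [6].
- For $d\times d$ matrix martingales, the analogue of Lemma 4 has sharp dimensional growth $\log^2d$, with lower bounds from triangular truncation of the Hilbert matrix [7, 8]. Lemma 5 uses the same matrix. We have not found the joint dependence on dimension and number of scales in the literature.
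- The weak-type step in Lemma 4 is a case of Yeadon's inequality [9], which we prove through Lindley's queueing recursion. Decomposition by level projections is standard in noncommutative maximal theory; see [10].

We use two classical inequalities without proof [11]. The matrix $\big(1/(i-j+\frac12)\big)_{i,j\in\mathbb Z}$ has norm $\pi$. Also,

$$\sum_{\tau\ge1}\Big(\sum_{s\ge\tau}a_s/s\Big)^2\le4\sum_{s\ge1}a_s^2.\tag{1}$$

### 2.2 Noise Bounded in Frobenius Norm

**Theorem 1.** *Let $0<\varepsilon<1$, $\kappa\ge1$ and $0<\delta\le1$.*

*(i) In every dimension,*

$$\mathcal E_F\le\frac{7\kappa^2}{\delta(1-\varepsilon^2)}\exp\big(C\,\delta\kappa\varepsilon^2e^{-4/\varepsilon^2}\big).$$

*(ii) If $d\ge1100\,\varepsilon^{-4}$, then*

$$\mathcal E_F\ge\tfrac12\exp\big(c\,\delta\kappa\varepsilon^2e^{-4/\varepsilon^2}\big).$$

The proof is in Section 3.1.

Thus, for any fixed $\varepsilon\in(0,1)$ and $\delta$, the error is finite but exponential in $\kappa$, in a dimension independent of $\kappa$. Intermediate growth rates also occur. If $\delta=1$ and $\varepsilon=a/\sqrt{\ln\kappa}$ with $a>2$ fixed, and $d$ is as in (ii), then

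$$\mathcal E_F=\exp\big(\kappa^{1-4/a^2+o(1)}\big).$$

### 2.3 Noise Bounded in Spectral Norm

Define

$$\ell=1+\log_2d,\qquad L=\min\{d,\ 1+\log_2\kappa\},\qquad \Phi^2=\ell\,\log_2(1+L/\ell).$$

Then $1\le\Phi^2\le\min\{2L,\ell^2\}$. The function $\Phi^2$ has order $L$ when $L\le\ell$, and order $\ell^2$ when $L=d$.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold.*

*(i) If $\varepsilon\Phi\le c$, then*

$$\mathcal E_2\le\frac{14\kappa^2}{\delta}\exp\big(\delta\kappa\varepsilon^2e^{-4/\varepsilon^2+C\Phi^2}\big).$$

*(ii) If moreover $\delta=1$, $d\ge\varepsilon^{-10}$ and $\kappa\ge e^{8/\varepsilon^2}$, then*

$$\mathcal E_2\ge\frac1\kappa\exp\big(c\,\kappa\varepsilon^2e^{-4/\varepsilon^2+c\Phi^2}\big).$$

*(iii) If $\delta=1$ and $\varepsilon\Phi\ge C$, then $\mathcal E_2=\infty$.*

The proof is in Section 3.2.

In the range of (ii) the polynomial factors are negligible, since $\kappa\varepsilon^2e^{-4/\varepsilon^2}\ge8\sqrt\kappa/\ln\kappa$. Changing from the Frobenius to the spectral norm therefore multiplies the *logarithm* of the error by $e^{\Theta(\Phi^2)}$. For $\kappa\ge2^d$, this factor is $d^{\Theta(\log d)}$.

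## 3 PROOFS OF THEOREMS 1 AND 2

Set $M=\alpha H$, $R(t)=HK(t)-I$ and $z(t)=x(t)-x^*$. The method becomes

$$R(t)=(I-M)R(t-1)+MN(t),\tag{2}$$

$$Mz(t)=\big((1-\delta)I-\delta R(t)\big)Mz(t-1)+Mw(t).\tag{3}$$

After an orthogonal change of basis, $M=\operatorname{diag}(\mu_i)$ with $\mu_i\in[1/\kappa,1]$. Conversely, any such matrix of size less than $d$ gives an admissible problem when padded with noise-free coordinates having $\mu_i=1$.

The solution of (2) is $R(t)=S(t)+(I-M)^tR(0)$, where

$$S(t)=\sum_{s=1}^tM(I-M)^{t-s}N(s).$$

Write $\Pi(t,s)=\prod_{\tau=s+1}^t\big((1-\delta)I-\delta S(\tau)\big)$, with later factors on the left.

**Lemma 1.** *(a) Let $B\ge0$ and $0<\gamma\le1$. Suppose that every admissible problem and noise sequence satisfies*

$$\sum_{t=t_0+1}^{t_0+T}\big(\|S(t)\|^2-1\big)\le B-\gamma T\qquad(t_0\ge0,\ T\ge1).$$

*Then $\mathcal E\le4\kappa e^{\delta B/2}/(\delta\gamma)$.*

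*(b) For every admissible problem and noise sequence, and all $t_0\le t_1$, $\mathcal E$ is at least both the spectral radius of $\Pi(t_1,t_0)$ and $\|\Pi(t_1,t_0)\|/\kappa$.*

*Proof.* (a) We have $\|(1-\delta)I-\delta R\|\le e^{\delta(\|R\|-1)}$ and $\|S\|-1\le(\|S\|^2-1)/2$. Hence the transition matrix of (3) from time $s$ to time $t$ has norm at most

$$\exp\big(\zeta_s+\delta B/2-\delta\gamma(t-s)/2\big),\qquad \zeta_s=\sum_{\tau>s}\|(I-M)^\tau R(0)\|.$$

Here $\zeta_s\to0$. Sum the contributions of the $w(s)$, using $\|M\|\|M^{-1}\|\le\kappa$ and $1-e^{-\delta\gamma/2}\ge\delta\gamma/4$.

(b) Repeat the episode $N(1),\dots,N(t_1)$ infinitely often, separated by noise-free pauses of growing length. The residual $R$ is bounded, so its value at the start of an episode tends to zero. The transition matrix of $z$ between local times $t_0$ and $t_1$ therefore tends to $M^{-1}\Pi(t_1,t_0)M$. Let $v$ be a unit top right singular vector of this limit.

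In each episode, take $w=\pm\omega v$ at local time $t_0$ and $w=0$ otherwise. Choose the sign giving the larger error at local time $t_1$. Since $\max_\pm\|p\pm q\|\ge\|q\|$, we get $\mathcal E\ge\|M^{-1}\Pi(t_1,t_0)M\|$. Both claims follow. ∎

### 3.1 Proof of Theorem 1

We need the squared peak gain of (2) to within an additive constant, because a multiplicative error would change the exponent $4/\varepsilon^2$.

**Lemma 2.** *Suppose $M$ has spectrum in $[a,b/2]$, where $a>0$ and $b\le1$. For every unit vector $u$,*

$$\Big(\sum_{s\ge0}\|M(I-M)^su\|\Big)^2\le\tfrac14\ln(b/a)+6.$$

*Proof.* The matrix $V=-\ln(I-M)$ has spectrum in $[a,b]$, and $M(I-M)^s=\int_s^{s+1}Ve^{-rV}dr$. The sum is thus at most $\int_0^\infty\|Ve^{-rV}u\|\,dr$. Consider the weight

$$f(r)=r+\tfrac13\Big(\frac1{3b}-r\Big)e^{-br}+\tfrac13(a^2r^3-2ar^2).$$

For $\nu\in[a,b]$, the integrals of its last two terms against $e^{-2\nu r}$ are one third of

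$$\frac1{3b(2\nu+b)}-\frac1{(2\nu+b)^2}\qquad\text{and}\qquad\frac{6a^2}{(2\nu)^4}-\frac{4a}{(2\nu)^3}.$$

Both are nonpositive. Since $\int_0^\infty\nu^2re^{-2\nu r}dr=\frac14$, it follows that

$$\int_0^\infty\|Ve^{-rV}u\|^2f(r)\,dr\le\tfrac14.$$

Next, $f=r(1-\xi)+e^{-br}/(9b)$ with $\xi=(e^{-br}+2ar-a^2r^2)/3\le2/3$. In particular $f>0$. We integrate $1/f$ over three intervals.

- On $[0,1/b]$, we have $1/f\le9be^{br}$. The integral is less than $16$.
- On $[1/b,1/a]$, we have $\xi\ge0$, so $1/f\le(1+3\xi)/r\le(1+e^{-br}+2ar)/r$. The integral is at most $\ln(b/a)+3$.
- On $[1/a,\infty)$, we have $1-\xi\ge(2-2ar+a^2r^2)/3\ge a^2r^2/6$. The integral is at most $3$.

The Cauchy–Schwarz inequality now gives the bound $\frac14(\ln(b/a)+22)$. ∎

The next lemma shows that this gain can nearly be attained, and then retained for $T$ steps without further noise.

**Lemma 3.** *Let $T\ge1$ be an integer with $\Lambda=\ln(\kappa/(2T))>11$, and let $n=\lceil\Lambda^2\rceil$. There are a diagonal $n\times n$ matrix $M_1$ with spectrum in $[1/\kappa,1]$ and unit vectors $u,p_0,\dots,p_P$ such that*

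$$v(\tau)=\sum_{s=0}^PM_1(I-M_1)^{s+\tau}p_s$$

*satisfies $u^Tv(\tau)\ge G:=\frac12\sqrt{\Lambda-11}$ for $0\le\tau\le T$.*

*Proof.* Put $a=2/\kappa$, $b=1/T$ and $h=\Lambda/n\le1/\Lambda$. Let $\nu_j=ae^{jh}$ for $0\le j<n$. Take $M_1=\operatorname{diag}(1-e^{-\nu_j})$ and $u=n^{-1/2}(1,\dots,1)^T$. Since $\nu_j\le1$, the eigenvalues are at least $\nu_j/2\ge1/\kappa$.

For $r\in[s+1,s+2]$ we have $(1-e^{-\nu})e^{-\nu s}\ge\nu e^{-\nu r}$. Therefore

$$\sum_{s\ge T}\|M_1(I-M_1)^su\|\ge\int_{2/b}^\infty\sqrt{F(r)}\,dr,\qquad F(r)=\frac1n\sum_j\nu_j^2e^{-2\nu_jr}.$$

For $\nu\in[\nu_j,\nu_je^h]$, the $j$th summand is at least $e^{-2h}\nu^2e^{-2\nu r}$. Integrating with respect to $d\nu/\nu$ gives

$$F(r)\ge\frac{e^{-2h}\chi(r)}{4\Lambda r^2},\qquad \chi(r)=\int_{2ar}^{2br}xe^{-x}dx\le\min\{1,2b^2r^2\}.$$

Fubini's theorem gives $\int_0^\infty\chi(r)\,dr/r=\Lambda$. The interval $[0,2/b]$ contributes at most $4$. Since $\sqrt\chi\ge\chi$,

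$$\sum_{s\ge T}\|M_1(I-M_1)^su\|\ge\frac{e^{-h}(\Lambda-4)}{2\sqrt\Lambda}\ge\frac{\Lambda-5}{2\sqrt\Lambda}>G.$$

Choose $P$ so that the terms $T\le s\le T+P$ sum to at least $G$. Let $p_s$ be the normalization of $M_1(I-M_1)^{s+T}u$. Then $u^Tv(T)\ge G$. All entries are nonnegative, so $u^Tv(\tau)$ is nonincreasing in $\tau$. ∎

**Proof of Theorem 1(i).** Fix a window $t_0<t\le t_0+T$. Call row $i$ *slow* if $\mu_i\le1/(2T)$, and *fast* otherwise. Splitting by rows gives

$$\|S\|^2\le\|S_{\rm slow}\|^2+\|S_{\rm fast}\|^2.$$

There are no slow rows if $T>\kappa/2$. Otherwise, apply Lemma 2 with $a=1/\kappa$ and $b=1/T$ to bound $\|S_{\rm slow}(t)^Tu\|$ for each unit vector $u$. Thus, whenever $T\le\kappa$,

$$\|S_{\rm slow}(t)\|^2\le\varepsilon^2\big(\tfrac14\ln(\kappa/T)+6\big).\tag{4}$$

This uses only the spectral bound on $N$.

Let $n_i(s)^T$ be row $i$ of $N(s)$. By Jensen's inequality,

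$$\|S_{\rm fast}(t)\|_F^2\le\sum_{i\text{ fast}}\sum_{s\le t}\mu_i(1-\mu_i)^{t-s}\|n_i(s)\|^2.$$

Sum over the window, and put $T'=\min\{2T,\kappa\}$. The coefficient of $\|n_i(s)\|^2$ is at most $1$ for $s$ in the window. For $s\le t_0$ it is at most $(1-1/T')^{t_0+1-s}$. Hence

$$\sum_t\|S_{\rm fast}(t)\|^2\le\varepsilon^2(T+T').\tag{5}$$

For $T\le\kappa$, inequalities (4) and (5) give, with $\eta=9$,

$$\sum_t\big(\|S(t)\|^2-1\big)\le\psi(T):=\frac{\varepsilon^2}4\,T\ln\frac XT,\qquad X=\kappa e^{4\eta-4/\varepsilon^2}.\tag{6}$$

The maximum of $\psi$ on $(0,\infty)$ is $\varepsilon^2X/(4e)$.

Let $\gamma=(1-\varepsilon^2)/\kappa$, so that $\gamma T\le1$ for $T\le\kappa$. For $T>\kappa$, (5) gives

$$\sum_t\big(\|S(t)\|^2-1\big)+\gamma T\le\varepsilon^2\kappa-(1-\varepsilon^2-\gamma)T\le(2\varepsilon^2-1)\kappa+1\le\psi(\kappa)+1.$$

Lemma 1(a), with $B=1+\varepsilon^2X/(4e)$, proves (i). ∎

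**Proof of Theorem 1(ii).** Let $X=\frac\kappa2e^{-4/\varepsilon^2-27}$ and $T=\lfloor X\rfloor$. Suppose first that $T\ge1$. In Lemma 3 we then have

$$4/\varepsilon^2+27\le\Lambda\le4/\varepsilon^2+28.$$

Consequently $n<d$ and $\varepsilon G\ge\sqrt{1+4\varepsilon^2}\ge1+\varepsilon^2$.

Take $M=M_1$ and $t_0=P+1$. Set $N(t_0-s)=-\varepsilon p_su^T$ for $0\le s\le P$, and $N(t)=0$ for $t>t_0$. Then $S(t_0+\tau)=-\varepsilon v(\tau)u^T$. Every factor of $\Pi(t_0+T,t_0)$ has left eigenvector $u^T$, with eigenvalue

$$1-\delta+\delta\varepsilon\,u^Tv(\tau)\ge1+\delta\varepsilon^2.$$

Lemma 1(b) gives $\mathcal E_F\ge(1+\delta\varepsilon^2)^T$. This also holds for $T=0$, by taking the empty product. Finally,

$$(1+\delta\varepsilon^2)^T\ge e^{\delta\varepsilon^2(X-1)/2}\ge\tfrac12e^{\delta\varepsilon^2X/2}.\qquad∎$$

### 3.2 Proof of Theorem 2

Inequality (5) fails in the spectral norm, because the noise may act on many input directions at once. The following lemma replaces it.

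**Lemma 4.** *If $\|N(t)\|\le1$ for all $t$, then $\sum_{t=1}^T\|S(t)\|^2\le80\,\Phi^2T$.*

*Proof.* **Step 1: duality.** For $1\le t\le T$, let $Y(t)$ be the rank-one projector onto a top right singular vector of $S(t)$. Put $Y(t)=0$ for $t>T$.

Group the $\mu_i$ into intervals $(\beta,2\beta]$ with $\beta\in\{\frac12,\frac14,\dots\}$. At most $L$ groups are nonempty. Within a group, $\mu_i(1-\mu_i)^\tau\le2\beta(1-\beta)^\tau$. Define

$$\Omega_\beta(s)=\sum_{\mu_i\in(\beta,2\beta]}n_i(s)n_i(s)^T,\qquad Y_\beta(s)=\sum_{\tau\ge0}\beta(1-\beta)^\tau Y(s+\tau).$$

Then $\sum_\beta\Omega_\beta(s)=N(s)^TN(s)\preceq I$ and $\operatorname{tr}Y_\beta(s)\le1$. Jensen's inequality in each row gives

$$\sum_{t=1}^T\|S(t)\|^2\le2\sum_{s=1}^T\sum_\beta\operatorname{tr}\big(\Omega_\beta(s)Y_\beta(s)\big).\tag{7}$$

The right side is at most $2LT$. If $L\le\ell$, then $L\le\Phi^2$ and we are done. Assume now that $L>\ell$.

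**Step 2: level projections.** Let $n=\lceil\log_2d\rceil\le\ell$. For $1\le k\le n$, set $V_k(s)=0$ for $s>T$, and define backwards in time

$$V_k(s)=\big(V_k(s+1)+Y(s)-2^{-k}I\big)_+.$$

The subscript denotes the positive part of a symmetric matrix. Because $V_k(s+1)+Y(s)\succeq0$,

$$\operatorname{tr}V_k(s)\le\operatorname{tr}V_k(s+1)+\operatorname{tr}Y(s)-2^{-k}\operatorname{rank}V_k(s).$$

Telescoping yields $\sum_s2^{-k}\operatorname{rank}V_k(s)\le T$.

We also have $Y(s)-2^{-k}I\preceq V_k(s)-V_k(s+1)$ for all $s\ge1$. Summation by parts against the decreasing weights $\beta(1-\beta)^\tau$ gives

$$Y_\beta(s)-2^{-k}I\preceq\beta V_k(s).$$

Fix $s$. For $1\le k\le n$, let $Q_k$ be the orthogonal projector onto $\bigcap_{j\le k}\ker V_j(s)$. Put $Q_0=I$, and $Q_k=0$ for $k>n$. Then

$$\|Q_kY_\beta(s)^{1/2}\|^2\le2^{-k}\qquad\text{for all }k\ge0\text{ and all }\beta.\tag{8}$$

Set $P_k=Q_k-Q_{k+1}$ and $Z(s)=\sum_{k=0}^n2^{-k}P_k$. For $k<n$ we have $\operatorname{rank}P_k\le\operatorname{rank}V_{k+1}(s)$. Also $2^{-n}d\le1$. Therefore

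$$\sum_{s=1}^T\operatorname{tr}Z(s)\le(2n+1)T\le3\ell T.\tag{9}$$

**Step 3: domination up to a small trace.** Fix $s$, $\beta$ and an integer $r\ge1$. Write $J=Y_\beta(s)^{1/2}$. For $j\ge0$, let $E_j$ be the spectral projector of $Y_\beta(s)$ for $(2^{-j-1},2^{-j}]$. Decompose $J=J_1+J_2$, where

$$J_1=\sum_kP_kJ\sum_{j>k-r}E_j,\qquad J_2=\sum_jQ_{j+r}JE_j.$$

By (8) and $\operatorname{tr}Y_\beta(s)\le1$,

$$\|J_2\|_F^2\le\sum_j2^{-j-r}\operatorname{rank}E_j\le2^{1-r}.$$

In $J_1$, use (8) on the terms $k-r<j\le k$, and the definition of $E_j$ on the terms $j>k$. For every vector $y$,

$$\|Z(s)^{-1/2}J_1y\|^2\le2\sum_k\Big(\sum_{k-r<j\le k}\|E_jy\|^2+\sum_{j>k}2^{k-j}\|E_jy\|^2\Big)\le2(r+1)\|y\|^2.$$

Thus $J_1J_1^T\preceq2(r+1)Z(s)$, and so $Y_\beta(s)\preceq4(r+1)Z(s)+2J_2J_2^T$. Since $Z(s)$ does not depend on $\beta$,

$$\sum_\beta\operatorname{tr}\big(\Omega_\beta(s)Y_\beta(s)\big)\le4(r+1)\operatorname{tr}Z(s)+4L2^{-r}.$$

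Take $r=\lceil\log_2(1+L/\ell)\rceil$. Then $L2^{-r}\le\ell\le\Phi^2$ and $r+1\le3\Phi^2/\ell$. Substituting into (7) and using (9) gives the bound $2(36+4)\Phi^2T$. ∎

**Proof of Theorem 2(i).** Use the same window and the same slow and fast rows as in Section 3.1. Inequality (4) still holds.

Split $S_{\rm fast}(t_0+\tau)$ into the responses to noise after $t_0$ and to noise up to $t_0$. By Lemma 4, the squared norms of the first response sum to at most $80\Phi^2\varepsilon^2T$.

For $\mu>1/(2T)$ and $s\ge1$, we have $\mu(1-\mu)^s\le s^{-1}e^{-s/(4T)}$. So the second response has norm at most $\varepsilon\sum_{s\ge\tau}s^{-1}e^{-s/(4T)}$. By (1), its squared norms sum to at most $8\varepsilon^2T$. Hence

$$\sum_t\|S_{\rm fast}(t)\|^2\le176\,\Phi^2\varepsilon^2T.$$

For $T\le\kappa$, (6) now holds with $\eta=182\Phi^2$. For $T>\kappa$ and $\varepsilon\Phi\le1/20$, its left side is at most $-T/2$. Apply Lemma 1(a) with $\gamma=1/(2\kappa)$ and $B=1+\varepsilon^2X/(4e)$, where $X$ is as in (6). ∎

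For the lower bounds, large norms $\|S(t)\|$ are not enough. Each amplified output must also be the direction amplified at the next step. The following lemma arranges this, and also shows that Lemma 4 is sharp.

**Lemma 5.** *There is a universal $c_0>0$ with the following property. For all $d,\kappa$, there exist a dimension $D\le\sqrt d$, a diagonal matrix $M_0$ with spectrum in $[\kappa^{-1/5},1]$, an orthogonal matrix $U$, a unit vector $y$, and bounded real matrix sequences $N_*,S_*$ on $\mathbb Z$ such that*

$$\|N_*(t)\|\le1,\qquad S_*(t)=(I-M_0)S_*(t-1)+M_0N_*(t),$$

$$S_*(t)\,U^{t-1}y=\Gamma\,U^ty,\qquad\text{where }\Gamma=c_0\Phi.$$

*Proof.* It suffices to obtain $\Gamma\ge c_0\Phi$ and then scale down $N_*$ and $S_*$. If $\min\{L,\ell\}<800$, then $\Phi\le800$, and we take $D=1$ with every object equal to $1$. Otherwise, we make a construction depending on integers $n,k\ge1$, chosen in Step 4.

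**Step 1: a contraction.** Let $\mathcal A=\{0,1\}\times\{1,\dots,n\}$ and $\phi(i)=\max\{i,n+1-i\}$. Define a matrix on $\mathcal A$ by

$$h_{(\sigma,i),(\sigma',j)}=\frac{(-1)^{\sigma+\sigma'}}{2\sqrt2\,\pi\,(\phi(i)-j+\frac12)}.$$

The map $\phi$ is at most two-to-one, so the Hilbert matrix bound gives $\|h\|\le1$. The row sums of $h$ vanish. Hence $h^Th\preceq I-J$, where $J$ is now the orthogonal projector onto constant vectors.

For $1\le s\le k$, let $B_s=J^{\otimes(s-1)}\otimes h\otimes I^{\otimes(k-s)}$. Telescoping gives $\sum_sB_s^TB_s\preceq I-J^{\otimes k}$. Thus the matrix on $\mathcal A^k\times\{1,\dots,k\}$ defined by

$$B_{(x,s),(x',s')}=k^{-1/2}(B_s)_{x,x'}$$

has norm at most $1$.

In row $(\sigma,i)$ of $h$, call an entry *near* if $\sigma'=\sigma$ and $j\le\phi(i)$, and *far* otherwise. The near entries are positive, with sum

$$g_i=\frac1{2\sqrt2\,\pi}\sum_{l=0}^{\phi(i)-1}\frac1{l+\frac12}\ge\frac{\ln(n+2)}9.$$

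Since $n-\phi(i)\le\phi(i)$, the absolute values of the far entries sum to at most $3g_i$.

**Step 2: frequencies and eigenvalues.** Let $q=1600$ and $b_s=q^{(n+1)(s-1-k)-1}$. For $x=((\sigma_1,i_1),\dots,(\sigma_k,i_k))$, assign to the index $(x,s)$ the frequency and eigenvalue

$$\theta_x=\sum_{l=1}^kb_l\,(q^{i_l}+\sigma_lq^{n+1}),\qquad \mu_{(x,s)}=b_s\,q^{\phi(i_s)+1/2}.$$

The frequencies lie in $[0,1]$ and have base-$q$ digits in $\{0,1\}$. The eigenvalues lie in $[q^{-(n+1)k},\frac12]$.

The frequency response of one row of (2) is $m(\mu,\theta)=\mu/(1-(1-\mu)e^{-\mathrm i\theta})$. For $\mu\le\frac12$ and $|\theta|\le1$,

$$|m-1|\le|\theta|/\mu,\qquad |m|\le3\mu/|\theta|.$$

Let $\widehat B$ be obtained by multiplying entry $((x,s),(x',s'))$ of $B$ by $m(\mu_{(x,s)},\theta_x-\theta_{x'})$.

Suppose $(B_s)_{x,x'}\ne0$. Then $x$ and $x'$ agree after position $s$, and there are two cases.

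- If $h_{x_s,x'_s}$ is near, the two frequencies differ only in digits of value at most $b_sq^{\phi(i_s)}$. Thus $|\theta_x-\theta_{x'}|\le2\mu_{(x,s)}/\sqrt q$, and $|m-1|\le1/20$.
- If it is far, their leading differing digit has value at least $b_sq^{\phi(i_s)+1}$. Thus $|\theta_x-\theta_{x'}|\ge\mu_{(x,s)}\sqrt q/2$, and $|m|\le3/20$.

The factors $J$ average over the earlier positions. The sum of row $(x,s)$ of $\widehat B$ therefore has real part at least

$$\sqrt k\,g_{i_s}\Big(1-\frac1{20}-\frac9{20}\Big)\ge\Gamma:=\frac{\sqrt k\,\ln(n+2)}{18}.$$

Multiply each row of $B$ and $\widehat B$ by $\Gamma$ divided by that row sum. These factors have modulus at most $1$. We now have $\|B\|\le1$ and $\widehat B\mathbf 1=\Gamma\mathbf 1$.

**Step 3: the noise.** Let $M_0=\operatorname{diag}(\mu_{(x,s)})$ and $U=\operatorname{diag}(e^{\mathrm i\theta_x})$. Define

$$N_*(t)=U^tBU^{1-t},\qquad S_*(t)=U^t\widehat BU^{1-t}.$$

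The recursion holds entry by entry, by the definition of $m$. The amplification identity holds with $y=\mathbf 1/\|\mathbf 1\|$. Identifying $\mathbb C$ with $\mathbb R^2$ gives real matrices of size $D=2k(2n)^k\le(8n)^k$.

**Step 4: parameters.** Take

$$n=\big\lceil(L/\ell)^{1/200}\big\rceil,\qquad k=\Big\lfloor\frac{\min\{L,\ell\}}{100\log_2(8n)}\Big\rfloor.$$

If $L\le\ell$, then $n=1$. Otherwise, $L\le d$ gives $\log_2(8n)\le4+\ell/200$. In both cases $k\ge1$.

We have $k\log_2(8n)\le\ell/100$, so $D\le\sqrt d$. Also $n\min\{L,\ell\}\le2L$, so

$$5(n+1)k\log_2q\le110nk\le\tfrac{11}{15}L\le\log_2\kappa.$$

This gives the required spectrum. Finally, $\Gamma^2$ is at least a constant times $\min\{L,\ell\}\ln(n+2)$, which is at least a constant times $\Phi^2$. ∎

**Proof of Theorem 2(ii).** We combine Lemmas 3 and 5 so that their squared gains add. Since $\varepsilon\le\varepsilon\Phi\le c$, we may assume that $\varepsilon\le1/1100$ and $\varepsilon\Gamma\le1$. Put

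$$T=\Big\lfloor\frac\kappa2e^{-4/\varepsilon^2+\Gamma^2-27}\Big\rfloor,\qquad \tau_0=\lceil\kappa^{2/5}\rceil.$$

As $\kappa\ge e^{8/\varepsilon^2}$, we have $T\ge\lfloor e^{-27}\sqrt\kappa/2\rfloor\ge2\tau_0$. Apply Lemma 3 with this $T$. Its parameters satisfy

$$n+2\le1100\,\varepsilon^{-4}\le\sqrt d,\qquad g^2:=G^2+\Gamma^2/4\ge\varepsilon^{-2}+4.$$

Take $M=(M_1\otimes I_D)\oplus M_0$, which has size $(n+1)D<d$. The matrix

$$\Xi=g^{-1}\big[\,G\,u^T\otimes I_D\quad\ (\Gamma/2)I_D\,\big]$$

has orthonormal rows.

Define $\Delta=M_0^{-1}(I-M_0)^{\tau_0}S_*(0)$. The recursion for $S_*$ gives $\|S_*(0)\|\le\kappa^{1/5}$, so $\|\Delta\|\le\kappa^{2/5}e^{-\kappa^{1/5}}\le1$. With $t_0=P+1$, use the noise

$$N(t_0-s)=-\varepsilon\begin{bmatrix}p_s\otimes U\\0\end{bmatrix}\Xi\qquad(0\le s\le P),$$

$$N(t_0+\tau)=-\frac\varepsilon2\begin{bmatrix}0\\N_*(\tau)+\mathbf 1_{\{\tau=\tau_0\}}\Delta\end{bmatrix}\Xi\qquad(1\le\tau\le T).$$

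Each of these matrices has spectral norm at most $\varepsilon$. The term $\Delta$ cancels the initial transient in the lower block. Hence, for $\tau_0\le\tau\le T$,

$$S(t_0+\tau)=-\varepsilon\begin{bmatrix}v(\tau)\otimes U\\S_*(\tau)/2\end{bmatrix}\Xi.$$

It follows that $-\Xi S(t_0+\tau)=F_\tau\Xi$, where

$$F_\tau=\frac\varepsilon g\Big(G\,\big(u^Tv(\tau)\big)\,U+\frac\Gamma4S_*(\tau)\Big).$$

The matrix $F_\tau$ maps $U^{\tau-1}y$ to a multiple of $U^\tau y$. The multiplier is at least $\varepsilon g\ge1+\varepsilon^2$. Since $\delta=1$,

$$\|\Pi(t_0+T,t_0+\tau_0)\|\ge\|F_T\cdots F_{\tau_0+1}\|\ge(1+\varepsilon^2)^{T/2}\ge e^{\varepsilon^2T/4}.$$

Lemma 1(b), the definition of $T$, and $\Gamma=c_0\Phi$ prove (ii). ∎

**Proof of Theorem 2(iii).** Take $M=M_0$ and $N(t)=-\varepsilon N_*(t)$. Then $S(t)+\varepsilon S_*(t)\to0$. For each fixed $T$, this gives

$$\liminf_{t\to\infty}\|\Pi(t+T,t)\|\ge(\varepsilon\Gamma)^T.$$

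If $\varepsilon\Phi>1/c_0$, then $\varepsilon\Gamma>1$, and Lemma 1(b) gives $\mathcal E_2=\infty$. ∎

## 4 AN EXPLICIT EXAMPLE

The constants in the theorems are not optimized, but the effect already appears at moderate condition numbers. The figures below are proved bounds rather than simulation results.

Take $H=\operatorname{diag}(1,1/\kappa)$ and $\alpha=\delta=1$. First apply $W=-0.7\,e_2(1,1)$ for $P$ steps. Then apply $W=-0.7\,e_1(1,1)$ for $\lfloor\kappa/3\rfloor$ steps. Both matrices have Frobenius norm $0.7\sqrt2<1$. By Theorem 1(i), the iterates stay bounded under every noise sequence of this size.

At step $\tau$ of the second phase, $(1,1)$ is a left eigenvector of $-S$. As $P\to\infty$, its eigenvalue tends to

$$0.7\big(1+(1-1/\kappa)^\tau\big)\ge0.7\,(2-\tau/\kappa)\ge7/6.$$

The proof of Lemma 1(b) shows that the worst-case final error on this problem is at least $(7/6)^{\lfloor\kappa/3\rfloor}\omega$.

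*Table 1: Worst-case final error divided by $\omega$.*

| $\kappa$ | GD, at most | IPG, at least |
|---|---|---|
| 150 | 150 | $2\times10^3$ |
| 300 | 300 | $4\times10^6$ |
| 3000 | 3000 | $10^{66}$ |

## 5 SUMMARY

We determined the worst-case final error of IPG under Frobenius-bounded process noise, up to universal constants in the exponent and a polynomial prefactor. In sufficiently high dimension, it is governed by $\delta\kappa\varepsilon^2e^{-4/\varepsilon^2}$. For spectrally bounded noise and $\delta=1$, in the range of Theorem 2(ii), the inner exponent gains a term of order $\Phi^2$.

These are worst-case results, and the extremal noise is coordinated across time. They do not contradict the rounding experiments in [1]. They show that the advantage over GD observed there cannot follow from a fixed bound on the noise magnitude alone.
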